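# On-the-Fly Matrix Compression at the Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation produces the columns of an $m\times n$ matrix one at a time, and only $B$ bits can be carried from one column to the next. This paper describes a randomized polynomial-time compressor for this setting. For every singular value spectrum and every budget $B\le(m+n)^2$, its Frobenius error is within a universal constant factor of the error of the best code with the *same* number of bits. The competing code sees the whole matrix, is designed for its spectrum, and may take unlimited time. The compressor also determines the storage needed for $(1+\varepsilon)$-optimal rank-$r$ approximation of a column stream with $\omega$-bit entries. The answer is $\Theta(r(m+n)(\varepsilon^{-1}+\omega))$ bits, which closes a gap left by Clarkson and Woodruff in 2009.

## 1. Motivation

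Large simulations generate more snapshots than anyone can keep. Tropp, Yurtsever, Udell, and Cevher [TYUC19] propose to compress the snapshots as they appear, using a randomized linear sketch. Their study is organized around one question: how small can the error be for a given spectrum and a given storage budget?

They count storage in floating-point numbers, and they compare their method with other sketches. But a compressor is ultimately judged in bits, and it competes with every other way to spend them. A small singular component deserves only a few bits per entry. A running sum cannot simply be kept at such low precision, because each update adds rounding error. It is therefore plausible that compression on the fly costs much more than compression after the fact.

This paper proves that the price is at most a constant factor in the error, with no increase in storage.

### 1.1. Snapshots, Bits, and Matrix Approximation

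**1.1.1. Streaming.** The columns $a_1,\dots,a_n$ of a fixed matrix $A\in\mathbb R^{m\times n}$ arrive in order. The dimensions are known. Between arrivals, the compressor retains a string of $B$ bits. Set
$$N:=m+n,\qquad \beta:=B/N.$$
The compressor may read a table of random vectors that is independent of $A$. Like the test matrices in the comparisons of [TYUC19], the table is not charged to the budget. Arithmetic is exact, and Section 3 accounts for scratch space separately.

We assume that $m\ge2$, that $B\le4^N$, and that nonzero entries have magnitude between $2^{-2^N}$ and $2^{2^N}$. The last two conditions only serve to keep exponents short.

**1.1.2. The benchmark.** Let $U,V$ be independent Haar orthogonal matrices, and define
$$D_B(A):=\inf_{|\mathcal C|\le2^B}\ \mathbb E\min_{M\in\mathcal C}\|UAV^*-M\|_F^2. \tag{1.1}$$
The codebook $\mathcal C\subset\mathbb R^{m\times n}$ is arbitrary, and its members need not have low rank. By averaging, every $B$-bit scheme, randomized or not, has mean-square error at least $D_B(A)$ on some matrix with the singular values of $A$.

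**1.1.3. Contributions.** We design a compressor whose only tuning parameter is $B$.

- **It is optimal for every spectrum.** With probability at least $1-e^{-N}$, its output satisfies $\|A-\hat A\|_F^2\le C\,D_B(A)$ for a universal constant $C$. The same budget appears on both sides. (Theorem 4.2)
- **Accuracy and precision have additive costs.** A $(1+\varepsilon)$-optimal rank-$r$ approximation takes $\Theta(rN(\varepsilon^{-1}+\omega))$ bits when the entries have $\omega$ bits. For $\omega\asymp\log(mn)$, the bounds in [CW09] are $O(rN\omega/\varepsilon)$ and $\Omega(rN/\varepsilon)$. (Theorem 4.3 and Corollary 4.4)
- **It certifies its own output.** The compressor reports a bound on its spectral-norm error. (Theorem 4.1)

Any method that accepts arbitrary entry updates, as a linear sketch does, needs $\Omega(rN\varepsilon^{-1}\log(mn))$ bits [CW09]. For small $\varepsilon$, snapshot streams are therefore strictly cheaper than general streams.

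### 1.2. Roadmap

Section 2 presents the method and its antecedents. Section 3 covers implementation, and Section 4 states the guarantees. The proofs are in the appendices.

### 1.3. Notation

Logarithms have base two. The letters $C,c$ denote positive universal constants whose values may change; numbered constants are fixed. We write $\|\cdot\|$ for the Euclidean or spectral norm, $[\![M]\!]_r$ for a best rank-$r$ approximation, and $\tau_{r+1}^2(M):=\sum_{i>r}\sigma_i^2(M)$. For a *level* $\delta>0$, put
$$\Lambda_\delta(M):=\frac12\sum_i\log\Big(1+\frac{\sigma_i^2(M)}{\delta^2}\Big),\qquad d_\delta(M):=\sum_i\min\Big\{1,\frac{\sigma_i^2(M)}{\delta^2}\Big\}.$$
Both quantities are nonincreasing in $\delta$, while $\delta^2d_\delta$ is nondecreasing.

## 2. Compression and Low-Rank Approximation of a Snapshot Stream

The method uses universal constants $C_0,C_2,C_3,K\ge1$ and $\gamma>1$. They are fixed in Appendix A.

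### 2.1. Two Random Quantizers

Fix a level $\delta$, and let $\Delta:=\delta/\sqrt N$.

**Rounding.** Let $x\in\mathbb R^p$ with $p\le N$, and let $h_1,\dots,h_p\ge0$ be integer *shifts* known to the decoder. Round each $x_i$, independently and without bias, to an adjacent multiple $z_i\Delta$. Write $z_i \bmod 2^{h_i}$ in binary and $\lfloor z_i/2^{h_i}\rfloor$ in a signed Elias gamma code. This takes at most $h_i+\log(1+Nx_i^2/(4^{h_i}\delta^2))+C$ bits. By concavity, the whole vector takes at most
$$\sum_i h_i+Cp+N\log\Big(1+\sum_i\frac{x_i^2}{4^{h_i}\delta^2}\Big)\quad\text{bits}. \tag{2.1}$$

**Sign coding.** A short vector must be stored with far less than one bit per entry. Given $x\in\mathbb R^m$ with $\|x\|\le\delta$, let $q:=\lceil\|x\|^2/\Delta^2\rceil$. Take standard normal vectors $g_1,\dots,g_q$ from the part of the table reserved for the current column. Draw independent standard normal scalars $\zeta_i$, and store $q$ together with the signs
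$$b_i:=\operatorname{sign}\big(\langle g_i,x\rangle+(q\Delta^2-\|x\|^2)^{1/2}\zeta_i\big).$$
The decoded vector is $\hat x:=\Delta\sqrt{\pi/(2q)}\sum_ib_ig_i$, or zero if $q=0$. The cost is at most $C(1+N\|x\|^2/\delta^2)$ bits.

Since $\mathbb E\,b_ig_i=\sqrt{2/\pi}\,x/(\Delta\sqrt q)$, the sign code is unbiased. Its summands are independent, and $|\langle b_ig_i,y\rangle|=|\langle g_i,y\rangle|$. Thus both quantizers have centered subgaussian errors:
$$\mathbb E\exp\langle\hat x-x,y\rangle\le\exp(C\Delta^2\|y\|^2)\quad\text{for all }y. \tag{2.2}$$

### 2.2. The State

Time is divided into *phases*, each with its own level $\delta$. The stored string consists of a header, a *base* $X_0$ that summarizes earlier phases, and one *record* for each column of the current phase.

The string describes two matrices: a low-rank part $X$ and a remainder $R$. Their sum approximates the columns seen so far. A phase begins with $X=X_0$ and $R=0$.

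### 2.3. Column Updates

A new column $a$ is recorded in three steps.

1. **Predict.** Let $s_i$ be the singular values of $X$ that exceed $\delta$, with left singular vectors $u_i$. Round the coefficients $c_i:=\langle u_i,a\rangle$ with shifts $\lfloor\log(s_i/\delta)\rfloor$. Put $e:=a-\sum_ic_iu_i$.
2. **Code the residual.** If $\|e\|>\delta$, call $e$ *long*. Round it with zero shifts, append $\sum_i\hat c_iu_i+\hat e$ to $X$, and append zero to $R$. Otherwise, call $e$ *short*. Apply the sign code, append $\sum_i\hat c_iu_i$ to $X$, and append $\hat e$ to $R$.
3. **Transfer.** Find vectors $x,y$ of norm at most one, with entries in $(10\sqrt N)^{-1}\mathbb Z$, such that $y^*Rx\ge\|R\|/2$. If $y^*Rx>(C_0+1)\delta$, store the pair, move $\delta yx^*$ from $R$ to $X$, and repeat this step.

Each transfer takes $O(N)$ bits. We pad each transfer and each long residual to at least $N$ bits. When the record is complete,
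$$\|R\|\le2(C_0+1)\delta. \tag{2.3}$$

### 2.4. Recompression

If the record of $a_t$ would exceed the budget, we abandon that record and start a new phase.

1. **Project.** Let $Y:=[X+R,\ a_t]$. Let $\Pi_0$ be the orthogonal projector onto the span of the rows of $[X,\ 0]$ and the last coordinate vector. Compute the SVD $Y\Pi_0=\sum_is_iu_iv_i^*$.
2. **Choose the level.** For a trial level $\delta'$, let $k:=\#\{i:s_i>K\delta'\}$. Select the smallest $\delta'\in\{\gamma\delta,\gamma^2\delta,\dots\}$ for which
$$\sum_{i\le k}\log(s_i/\delta')+C_2(k+1)\le\beta. \tag{2.4}$$
3. **Round.** Let $U\Sigma V^*$ comprise the first $k$ terms. Put $h_i:=\lfloor\log(s_i/\delta')\rfloor$ and $D:=\operatorname{diag}(2^{h_i}\delta')$. At level $\delta'$, round the $i$th columns of $U\Sigma$ and $VD$ with shift $h_i$. If $E_1,E_2$ are the rounding errors, the new base is
$$X_0':=(U\Sigma+E_1)D^{-1}(VD+E_2)^*. \tag{2.5}$$

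The first nonzero column triggers a recompression with $X=R=0$, in which every integer power of $\gamma$ is a trial level. If $\beta<C_2$ or $A=0$, the compressor returns zero.

### 2.5. Computing Truncated Approximations

At the end of the stream, let $\Pi_0$ project onto the row space of $X$. The *initial approximation* is
$$\tilde A:=(X+R)\Pi_0.$$
We obtain $\hat A$ by discarding the singular values of $\tilde A$ that are at most $2C_3\delta$, where $\delta$ is the final level. If a particular rank $r$ is wanted, we report $[\![\tilde A]\!]_r$.

### 2.6. Intuition

Rounded singular vectors describe a matrix to accuracy $\delta$ in about $N(\Lambda_\delta+Cd_\delta)$ bits. The base is stored at this rate.

The records are less efficient. However, their constant-factor waste applies only to the *increase* of $\Lambda_\delta$ during the phase. The transfer step ensures this: once a direction has accumulated enough energy in $R$, it moves into $X$ and helps to predict later columns.

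Consequently, an overflow shows that a fixed fraction of the free space was filled with real information. This progress pays for raising the level by a small factor $\gamma$. Because the levels grow geometrically, the errors of all the recompressions sum to a constant multiple of the last one.

### 2.7. Discussion of Related Work

**2.7.1. Approaches from numerical linear algebra.** The sketch in [TYUC19] and the incremental SVD [Bra06] keep their factors in working precision. The recent minimax analysis [EW26] optimizes the embedding for a given number of sketch vectors.

Several methods store a low-rank approximation of an available matrix at reduced precision [ABB+23, SSP23]. In particular, [ABB+23] matches the precision of each singular vector to its singular value, as in (2.5). That allocation is classical reverse water-filling [CT06]. The new problem here is to maintain it during a single pass.

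**2.7.2. Approaches from theoretical computer science.** The closest work is [CW09], whose bounds are quoted in Section 1.1.3. Boutsidis, Woodruff, and Zhong [BWZ16] handle general updates with $O(rN/\varepsilon)+\operatorname{poly}(r/\varepsilon)$ words. Frequent Directions [GLPW16] finds the left subspace alone with $O(rm/\varepsilon)$ words, against a lower bound of $\Omega(rm/\varepsilon)$ bits [Woo14]. The recent paper [WWXZ26] uses efficient encodings to shrink projection-cost-preserving sketches; its bounds are also stated in words. We know of no earlier one-pass method that is competitive with (1.1).

**Remark 2.1 (Prior Work).** Several ingredients are borrowed.

- Treating quantization error as a random matrix is due to [AM07], and the sign estimator is standard in one-bit sensing [PV13].
- Step 1 is a form of backward-adaptive transform coding [GZV00].
- Step 3 uses the energy decrement of [FK99].
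- Summing ridge leverage scores through a determinant follows [CMP16].
- Identity (C.1) appears in [RW20].
- Appendix B is a volume argument in the tradition of [Sza82].

## 3. Implementation and Costs

The method never forms an $m\times n$ array. Write $X=WH$, where the columns of $W$ are the left factors of the base, the long residuals, and the transfer vectors $y$. All of these vectors are stored explicitly. By (2.4) and the padding, there are at most $2\beta$ of them.

The singular values of $X$, and the coordinates of its left singular vectors with respect to $W$, are determined by $W^*W$ and $HH^*$. We break ties by a fixed rule. Earlier versions of $X$ correspond to leading blocks of $W$ and $H$. Hence one sweep through the records regenerates the columns of $H$ in order, while accumulating $HH^*$, with $O(\beta^2)$ numbers of scratch space. The matrix $R$ is an explicit combination of table vectors and transfers. We can therefore apply $H$, $X$, $R$, and their transposes to a vector using $O(N+\beta^2)$ numbers.

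For the transfer step, run $O(\log N)$ power iterations on $R^*R$ from each coordinate vector. The best result gives unit vectors with $y^*Rx\ge0.9\|R\|$. Rounding toward zero moves each vector by at most $0.1$, which leaves $y^*Rx\ge0.7\|R\|$.

For recompression, an orthonormal basis for the row space of $X$ has the form $H^*T$, where $T$ is small. We assemble the Gram matrix of $Y$ on this basis and the last coordinate vector, one column at a time. After diagonalizing it, we generate and round the singular vectors one at a time.

In total, the method uses polynomially many arithmetic operations and eigendecompositions of order $O(\beta)$. The scratch space is $O(N+\beta^2)$ numbers, plus a second $B$-bit string during recompression. No scratch data survives from one column to the next.

## 4. A Priori Error Bounds

### 4.1. Analysis of the Initial Approximation

The first result shows that the final level controls the error and that the budget controls the final level.

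**Theorem 4.1 (Initial Approximation: Error Bound).** *Let $A\ne0$ and $\beta\ge C_2$. With probability at least $1-e^{-N}$, the final level $\delta$ satisfies*
$$\|A-\tilde A\|\le C_3\delta\qquad\text{and}\qquad\beta\le\Lambda_\delta(A)+C\,(d_\delta(A)+1). \tag{4.1}$$

The proof is in Appendix A. The coefficient of $\Lambda_\delta$ is exactly one. In other words, streaming adds a constant number of bits per effective degree of freedom, whatever the precision and however long the stream.

### 4.2. Comparison with the Best Code

**Theorem 4.2 (Optimality for Every Spectrum).** *There is a universal constant $C$ with the following property. For every $A\in\mathbb R^{m\times n}$ and every $B\le N^2$, with probability at least $1-e^{-N}$,*
$$\|A-\hat A\|_F^2\le C\,D_B(A).$$

The proof is in Appendix B. Since $N^2\ge4mn$, the theorem covers all budgets up to four bits per entry of the full matrix.

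Two examples show what (4.1) delivers. If $\sigma_j=j^{-p}$ with $p>1/2$, the squared Frobenius error is $O_p(\beta^{1-2p})$. This is the order attained by an unquantized SVD of rank $\beta$. If $\sigma_j=2^{-j}$, the spectral error is $O(2^{-\sqrt{2\beta}})$. In the second example, losing even a constant factor in the budget would change the exponent.

### 4.3. Analysis of the Fixed-Rank Approximation

The compressor is not told the rank $r$ or the tolerance $\varepsilon$ in the next result.

**Theorem 4.3 (Fixed Rank: Error Bound).** *Let $1\le r<\min\{m,n\}$ and $0<\varepsilon\le1$, with $N\ge r/\varepsilon$. Suppose that $\tau:=\tau_{r+1}(A)>0$ and*
$$\beta\ \ge\ \frac12\sum_{i\le r}\log\Big(1+\frac{r\sigma_i^2(A)}{\tau^2}\Big)+\frac{Cr}{\varepsilon}.$$
*Then $\|A-[\![\tilde A]\!]_r\|_F^2\le(1+\varepsilon)\tau^2$ with probability at least $0.9$.*

**Corollary 4.4 (Storage Complexity of Column Streams).** *Let $0<\varepsilon\le1$, $\min\{m,n\}\ge Cr/\varepsilon$, and $\log(mn)\le\omega\le N$. Consider integer matrices whose entries have magnitude at most $2^\omega$. To return, with probability at least $0.9$, a matrix $L$ of rank at most $r$ with $\|A-L\|_F^2\le(1+\varepsilon)\tau_{r+1}^2(A)$, it is necessary and sufficient to retain*
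$$\Theta\big(r(m+n)(\varepsilon^{-1}+\omega)\big)\quad\text{bits}.$$

Both proofs are in Appendix C.

**Remark 4.5 (The Random Table).** The input class in Corollary 4.4 is finite. Newman's argument [New91] therefore replaces the table by an $O(\log N)$-bit index into a fixed list of tables, at a small loss in success probability. The resulting algorithm is nonuniform.

## 5. Conclusions

A snapshot stream can be compressed in one pass, with no knowledge of its spectrum, to within a constant factor of the least error achievable with the same number of bits. The same method has optimal storage for fixed-rank approximation.

These results are theoretical. The constants have not been optimized, the running time is far above that of a sparse sketch, and we have not analyzed rounding in the scratch computations. It remains open whether a method with the speed of [TYUC19] can meet the same bounds.

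## Appendix A. Analysis of the Initial Approximation

This appendix proves Theorem 4.1.

### A.1. Facts about Random Matrices

**Fact A.1.** *Suppose that $\mathbb E\exp\langle E,M\rangle\le\exp(v^2\|M\|_F^2)$ for all $M$. Let $U,V$ be fixed matrices with $p$ and $q$ orthonormal columns. For $x\ge0$,*
$$\mathbb P\{\|U^*EV\|>Cv\sqrt{p+q+x}\}\le e^{-x}.$$
*If each column of $E$ satisfies the hypothesis conditionally on the past, the same bound holds for $\max_t\|U^*E^{(t)}V\|$. Here $E^{(t)}$ is $E$ with the columns after $t$ set to zero.*

Indeed, apply Chernoff's bound to each pair from $1/4$-nets of the two unit spheres. There are at most $9^{p+q}$ pairs [Ver18, Sec. 4.4]. For the second statement, use Doob's maximal inequality in place of Markov's inequality.

Each phase has four noise matrices. Two are the errors $E_1,E_2$ in its base. The third is the matrix $E$ of total coding errors in its columns. The fourth, $E_s$, contains only the sign-coding errors. For the analysis, complete the abandoned record, include its errors in $E$ and $E_s$, and set all columns outside the phase to zero. The overflow time is a stopping time, so (2.2) and Fact A.1 apply conditionally on the earlier history.

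Choose $C_0\ge1$ so that each of the four matrices has norm at most $C_0\delta$, except with probability $e^{-3N}$. There are at most $n$ phases. All these bounds therefore hold together with probability at least $1-e^{-N}$. We call this the *good event*, and we assume it for the rest of this appendix.

### A.2. The Length of a Phase

Consider a phase at level $\delta$ whose base $X_0$ has $t_0$ columns and $k$ terms. Define
$$Z_t:=[X_0,\ a_{t_0+1},\dots,a_t],\qquad\Gamma_t:=\Lambda_\delta(Z_t)-\Lambda_\delta(X_0).$$

**Lemma A.2 (Storage Used by a Phase).** *There is a constant $C_1\ge1$, independent of $\gamma$ and $K$, such that the base and the records through time $t$ occupy at most*
$$N\big[\Lambda_\delta(X_0)+C_1(\Gamma_t+k+1)\big]\quad\text{bits}.$$
*The bound includes the completed record at an overflow time.*

*Proof.* Let $X_j,R_j$ be the matrices after column $j$. Transfers do not change $X+R$, so (2.3) gives $\|X_j-Z_j\|\le(3C_0+2)\delta$. Hence
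$$\delta^2I+Z_jZ_j^*\preceq C(\delta^2I+X_jX_j^*).$$
Put $\ell_j:=a_j^*(\delta^2I+Z_{j-1}Z_{j-1}^*)^{-1}a_j$. The coefficients and the residual $e_j$ of column $j$ satisfy
$$\sum_i\frac{c_i^2}{s_i^2}+\frac{\|e_j\|^2}{\delta^2}\le2a_j^*(\delta^2I+X_{j-1}X_{j-1}^*)^{-1}a_j\le C\ell_j. \tag{A.1}$$
The matrix determinant lemma gives
$$\sum_{t_0<j\le t}\log(1+\ell_j)=2\Gamma_t. \tag{A.2}$$

*Residuals.* Whether long or short, a residual takes at most $C+CN\log(1+\|e_j\|^2/\delta^2)$ bits. By (A.1) and (A.2), the total is at most $CN(\Gamma_t+1)$.

*Transfers.* Track $\|R-E_s\|_F^2$ over the columns seen so far. It starts at zero, and a short residual raises it by $\|e_j\|^2$. At a transfer, $y^*(R-E_s)x\ge\delta$, so the quantity falls by at least $2\delta^2-\delta^2$. The number of transfers plus the number of long residuals is therefore at most
$$\sum_j\min\{1,\|e_j\|^2/\delta^2\}\le C\Gamma_t.$$
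Thus the transfers take at most $CN\Gamma_t$ bits, and $\operatorname{rank}X_j\le k+C\Gamma_t$.

*Coefficients.* Weyl's inequality gives $s_i\le\sigma_i(Z_t)+C\delta$. The shifts for one column therefore sum to at most
$$\Lambda_\delta(Z_t)+C\operatorname{rank}X_{j-1}\le\Lambda_\delta(X_0)+C(\Gamma_t+k).$$
By (2.1), (A.1), and (A.2), all the coefficients take at most $(t-t_0)\Lambda_\delta(X_0)+CN(\Gamma_t+k)$ bits.

*Base.* By (2.1), the factors take at most $(m+t_0)\sum_ih_i+CNk$ bits. The shifts themselves take $O(Nk)$ bits, because $h_i\le\beta\le4^N$. Expanding (2.5), we find
$$X_0=U\Sigma V^*+U\Sigma D^{-1}E_2^*+E_1(V+E_2D^{-1})^*. \tag{A.3}$$
The two error terms have norms at most $2C_0\delta$ and $C_0(1+C_0)\delta$. So $\sum_ih_i\le\Lambda_\delta(X_0)+Ck$.

Add the four contributions, and use $m+t\le N$. ∎

We can now fix two more constants:
$$\gamma^2:=1+\frac1{2C_1},\qquad K:=1+\frac{C_0(4+C_0)}{1-1/\gamma}.$$

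### A.3. The Working Matrix

We follow an $m\times n$ *working matrix* $Z$, which starts at $A$ and ends at $\tilde A$. At the beginning of each phase, it consists of the base followed by the unprocessed columns. It changes through steps of two kinds.

- A *noise step* adds one of the two error terms in (A.3), or the coding errors of all the retained records of a phase.
- A *projection step* multiplies $Z$ on the right by an orthogonal projector. In a recompression, this is $\operatorname{diag}(VV^*,I)$. At the end of the stream, it is $\Pi_0$.

Each level $\delta$ has at most three noise steps, whose norms sum to at most $C_0(4+C_0)\delta$. It has at most two projection steps. By (2.3), each of these changes $Z$ by at most $(K+2C_0+2)\delta$ in norm. Projections cannot increase singular values, and successive levels differ by a factor of at least $\gamma$. Summing geometric series, we obtain
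$$\sigma_i(Z)\le\sigma_i(A)+(K-1)\delta\qquad\text{and}\qquad\|Z-A\|\le C_3\delta, \tag{A.4}$$
where $\delta$ is the latest level. This defines $C_3\ge1$ and proves the first claim in (4.1).

By (A.4), a singular value $s_i>K\delta'$ in a recompression forces $\sigma_i(A)>\delta'$. Thus every trial level satisfies
$$k\le\#\{i:\sigma_i(A)>\delta'\}\le d_{\delta'}(A). \tag{A.5}$$
Just before any noise step, $Z$ consists of a block of rank at most $k$ followed by columns of $A$. At those moments,
$$\sigma_{i+k}(Z)\le\sigma_i(A). \tag{A.6}$$
In particular, the matrices in Section A.2 satisfy $d_\delta(Z_t)\le2d_\delta(A)$.

It remains to account for the header, which holds the counters and the exponent of the level. The first level is at least $\|a\|\min\{K^{-1},2^{-\beta}\}$ and at most $\gamma\|a\|$, where $a$ is the first nonzero column. Later levels obey $\delta'\le\gamma(\delta+\|A\|)$, because (2.4) holds when $k=0$. So the header takes $O(N)$ bits. Choose $C_2$ large enough that (2.4) makes the header and base fit in $B$ bits. Off the good event, the compressor may give up if its header is too long.

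### A.4. The Endgame

Define the *slack* of a phase to be $G:=\beta-\Lambda_\delta(X_0)$. Abbreviate $d:=d_\delta(A)$, and use primes for the next phase. We prove by induction that
$$G\le C_4(d+1). \tag{A.7}$$

*Case 1: the level $\delta'/\gamma$ was tried and rejected.* This case includes the first phase. By (A.5), the rejected level had at most $\gamma^2d'$ terms. Moreover, $s_i\le\sigma_i(X_0')+C\delta'$ for every $i$. The failure of (2.4) thus gives
$$\beta\le\Lambda_{\delta'}(X_0')+C(d'+1).$$
This is (A.7) for the new phase, provided that $C_4$ is large enough.

*Case 2: $\delta'=\gamma\delta$.* The previous phase overflowed at some time $t$. Lemma A.2, the bound on the header, and (A.5) imply
$$\Gamma_t\ge G/C_1-C(d+1).$$
Next, $\|X_0'-Z_t\|\le C\delta$. Each singular value of $Z_t$ above $\delta$ contributes at most $C$ more to $\Lambda_\delta(Z_t)$ than its counterpart contributes to $\Lambda_{\delta'}(X_0')$. There are at most $2d$ such values, and the others contribute at most $2d$ in total. Therefore,
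$$G'\le G-\Gamma_t+Cd\le(1-1/C_1)\,G+C(d+1).$$
Since $d+1\le\gamma^2(d'+1)$, the induction hypothesis and the choice of $\gamma$ yield
$$G'\le\Big[\Big(1-\frac1{2C_1}\Big)C_4+2C\Big](d'+1).$$
The bracket is at most $C_4$ when $C_4$ is large enough. This completes the induction.

In the last phase, (A.4) and (A.5) give $\Lambda_\delta(X_0)\le\Lambda_\delta(A)+Cd$. Combine this bound with (A.7) to obtain the second claim in (4.1). ∎

## Appendix B. The Limits of Offline Compression

This appendix bounds $D_B(A)$ from below and deduces Theorem 4.2.

### B.1. A Fact about the Sphere

For $v$ uniform on the unit sphere in $\mathbb R^p$, with $p\ge2$, let $\varphi_p(\lambda):=\sup_w\mathbb E e^{-\lambda\|v-w\|^2}$. Then
$$\varphi_p(\lambda)\le e^{-\min\{\lambda,\,p/2\}}\qquad\text{and}\qquad\varphi_p(\lambda)\le(Cp/\lambda)^{(p-1)/2}. \tag{B.1}$$
For the first bound, expand the square and use $\mathbb E e^{\langle v,y\rangle}\le e^{\|y\|^2/(2p)}$ when $\lambda\le p/2$; monotonicity handles larger $\lambda$. For the second, integrate the cap estimate $\mathbb P\{\|v-w\|\le s\}\le(Cs)^{p-1}$. Together, the two bounds imply
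$$-\log\varphi_p(nx)\ge cn\log(1+x)\qquad\text{when }n/2\le p-1\le n\text{ and }x\ge0. \tag{B.2}$$

### B.2. The Entropy of an Orbit

**Proposition B.1.** *For each $C_\star>0$, there is $\eta>0$ with the following property. Suppose that $d:=d_\delta(A)\ge1$, that $\Lambda:=\Lambda_\delta(A)\le N$, and that $\beta\le\Lambda+C_\star d$. Then $D_B(A)\ge\eta\delta^2d/8$.*

*Proof.* We may assume that $\delta=1$, $m\le n$, $n\ge2$, and $A=[\Sigma,\ 0]$ is diagonal. Write a random point of the orbit as $A'=U\Sigma V^*$, where $V$ is an $n\times m$ Haar frame. For $0<\eta\le1$, set
$$\pi:=\mathbb P\{\|A'-A\|_F^2\le\eta d\}.$$
Let $k:=\#\{i:\sigma_i>1\}\le d$, and let $\Lambda'$ be the sum of the first $k$ terms of $\Lambda$. Then $\Lambda'\ge\Lambda-d$ and $k\Lambda'\le Nd$. A subscript $k$ selects the first $k$ singular components.

*The left vectors.* Let $Q$ delete the first $k$ coordinates of $\mathbb R^m$, so that $\|QA\|\le1$. The event that defines $\pi$ implies the event
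$$\mathcal E:\qquad\|QU_k\Sigma_k\|_F=\|QA'V_k\|_F\le2\sqrt d,$$
which depends only on $U$.

Realize $U_k$ through the QR factorization $G=U_kT$ of an $m\times k$ standard normal matrix. The triangular factor is independent of $U_k$ and has independent entries. Its off-diagonal entries are standard normal, and $\mathbb E T_{ii}^2\le m$. Now
$$QG\Sigma_k=(QU_k\Sigma_k)(\Sigma_k^{-1}T\Sigma_k),$$
and $\sigma_j/\sigma_i\le1$ for $j\ge i$. The cross terms vanish in expectation, so $\mathbb E[\|QG\Sigma_k\|_F^2\mid U_k]\le8md$ on $\mathcal E$. Markov's inequality and the Gaussian Laplace transform give
$$\mathbb P(\mathcal E)\le2\,\mathbb P\{\|QG\Sigma_k\|_F^2\le16md\}\le2e^{8md}\prod_{i\le k}(1+\sigma_i^2)^{-(m-k)/2}.$$
Thus $-\log\mathbb P(\mathcal E)\ge m\Lambda-CNd$.

*The right vectors.* Condition on $U$. For certain fixed vectors $w_i$,
$$\|A'-A\|_F^2\ge\sum_{i\le n/2,\ \sigma_i>0}\sigma_i^2\|v_i-w_i\|^2.$$
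Given its predecessors, $v_i$ is uniform on the unit sphere of a subspace of dimension $n-i+1$. Projecting $w_i$ onto that subspace only reduces the distance. The conditional probability that $\|A'-A\|_F^2\le\eta d$ is therefore at most
$$e^{nd}\prod_{i\le n/2,\ \sigma_i>0}\varphi_{n-i+1}(n\sigma_i^2/\eta).$$

For $i\le k$, (B.1) shows that the negative logarithm of the $i$th factor is at least
$$\tfrac{n-k}2\log(1+\sigma_i^2)+\tfrac n4\log(1/\eta)-Cn.$$
For $i>k$, it is at least $cn\sigma_i^2\log(1/\eta)$, by (B.2) and concavity. The indices $i\le n/2$ carry at least one third of $d$. Hence the negative logarithm of the conditional probability is at least
$$(n-2k)\Lambda'+cnd\log(1/\eta)-Cnd.$$
This bound also holds when $k>n/2$, since its first term is then negative.

*Conclusion.* Combining the two estimates, we obtain
$$-\log\pi\ge N\Lambda+Nd\,(c\log(1/\eta)-C).$$
For small enough $\eta$, the right-hand side is at least $B+1$.

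Any ball of radius $\sqrt{\eta d}/2$ that meets the orbit lies in a ball of radius $\sqrt{\eta d}$ centered on the orbit. By invariance, it has probability at most $\pi$. So $2^B$ such balls cover at most half of the orbit, and the claim follows. ∎

### B.3. Proof of Theorem 4.2

We may assume $A\ne0$. At the level $\|A\|_F$, we have $d=1$ and $\Lambda\le1$. If $\beta<C_2$, Proposition B.1 at that level gives $D_B(A)\ge c\|A\|_F^2$, so the zero output suffices.

Otherwise, assume (4.1). By Weyl's inequality, $k:=\operatorname{rank}\hat A\le d_\delta(A)$. Also $\|A-\hat A\|\le3C_3\delta$ and $\sigma_{i+k}(A-\hat A)\le\sigma_i(A)$. Consequently,
$$\|A-\hat A\|_F^2\le18C_3^2\,\delta^2d_\delta(A).$$

Replace $\delta$ by $\min\{\delta,\|A\|_F\}$. This leaves $\delta^2d_\delta$ unchanged, and it ensures that $d_\delta\ge1$ and $\beta\le\Lambda_\delta+Cd_\delta$. If $\Lambda_\delta>N$, increase $\delta$ until $\Lambda_\delta=N$. Then $\delta^2d_\delta$ has not decreased, $d_\delta\ge1$ still holds, and $\beta\le N=\Lambda_\delta$. In either case, Proposition B.1 completes the proof. ∎

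## Appendix C. Analysis of the Fixed-Rank Approximation

The spectral bound in (4.1) does not by itself give an excess error of order $r\delta^2$. We also use the fact that every change to the working matrix is either a projection or centered noise.

### C.1. Stability of the Excess Error

For a rank-$r$ orthogonal projector $P$ on $\mathbb R^m$, define
$$\operatorname{ex}_Z(P):=\|(I-P)Z\|_F^2-\tau_{r+1}^2(Z).$$
Let $u_i$ be a full basis of left singular vectors of $Z$, with singular values $\sigma_i$. Let $P_0$ project onto the first $r$ of them, and put $p_i:=\|(P-P_0)u_i\|^2\le1$. Then $\sum_{i\le r}p_i=\sum_{i>r}p_i\le r$. For every $\mu\in[\sigma_{r+1}^2,\sigma_r^2]$, it follows that
$$\operatorname{ex}_Z(P)=\langle ZZ^*,P_0-P\rangle=\sum_i|\sigma_i^2-\mu|\,p_i. \tag{C.1}$$

**Lemma C.1.** *For every orthogonal projector $\Pi$,*
$$\operatorname{ex}_Z(P)\le\operatorname{ex}_{Z\Pi}(P)+r\|Z(I-\Pi)\|^2.$$
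*Next, let $\mu:=\sigma_{r+1}^2$ and $J:=\{i:2\mu/3<\sigma_i^2<2\mu\}$. Let $U_J,V_J$ contain the corresponding singular vectors. For a matrix $E$, put $\xi:=\|U_J^*EV_J\|/\sqrt{|J|}$, with $\xi:=0$ if $J$ is empty. Then*
$$\sqrt{\operatorname{ex}_Z(P)}\le\sqrt{\operatorname{ex}_{Z+E}(P)}+C\sqrt r\,\|E\|+C\sqrt{r\,\tau_{r+1}(Z)\,\xi}.$$

*Proof.* The first claim follows from (C.1) and $ZZ^*=Z\Pi Z^*+Z(I-\Pi)Z^*$.

For the second, write $x:=\operatorname{ex}_Z(P)$ and $F:=(P-P_0)Z$. Expanding $(Z+E)(Z+E)^*$ gives
$$x\le\operatorname{ex}_{Z+E}(P)+r\|E\|^2+2\langle E,F\rangle. \tag{C.2}$$
By (C.1), $\sum_{i\notin J}\max\{\sigma_i^2,\mu\}\,p_i\le3x$. Put $Q:=U_JU_J^*$ and $F_0:=Q(P-P_0)QZ$. The difference
$$F-F_0=(P-P_0)(I-Q)Z+(I-Q)(P-P_0)QZ$$
has rank at most $4r$ and squared Frobenius norm at most $9x$.

Let $q:=\#\{i\in J:i>r\}$. The matrix $F_0$ has rank at most $2r$, and
$$\|F_0\|_F^2\le4\mu\sum_{i>r}p_i\le4\mu\min\{r,q\}+12x.$$
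Since $|J|\le r+q$ and $\mu q\le\frac32\tau_{r+1}^2(Z)$, we have $|J|\mu\min\{r,q\}\le3r\tau_{r+1}^2(Z)$. The inner product $\langle E,F_0\rangle$ depends on $E$ only through $U_J^*EV_J$. Duality of the spectral and nuclear norms now gives
$$\langle E,F\rangle\le C\|E\|\sqrt{rx}+Cr\,\tau_{r+1}(Z)\,\xi.$$
Insert this bound in (C.2), and solve the quadratic inequality for $\sqrt x$. ∎

### C.2. Proof of Theorem 4.3

Let $\delta_\star^2:=\eta\varepsilon\tau^2/r$, where $\eta\le1$ is a small constant to be chosen. Then $d_{\delta_\star}(A)\le2r/(\eta\varepsilon)$, and
$$\Lambda_{\delta_\star}(A)\le\frac12\sum_{i\le r}\log(1+r\sigma_i^2/\tau^2)+\frac{2r}{\eta\varepsilon}.$$
If the constant in the theorem is large enough in terms of $\eta$, then (4.1) forces all levels to be below $\delta_\star$ on the good event.

Before a noise step at level $\delta$, (A.5) gives $k\delta^2\le r\delta^2+\tau^2\le2\tau^2$. So (A.4) and (A.6) imply
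$$\tau_{r+1}^2(Z)\le\sum_{r<i\le r+k}(\sigma_i(A)+K\delta)^2+\tau^2\le C\tau^2.$$

Let $P$ project onto $r$ leading left singular vectors of $\tilde A$, so that $\operatorname{ex}_{\tilde A}(P)=0$. Apply Lemma C.1 to each step in the history of the working matrix. On the good event, the geometric growth of the levels yields
$$\sqrt{\operatorname{ex}_A(P)}\le C\sqrt r\,\delta_\star+C\sqrt{r\tau}\sum_j\sqrt{\xi_j},$$
where $j$ indexes the noise steps.

The level $\delta_j$ and the matrices $U_J,V_J$ are determined before step $j$. If the earlier noise bounds hold, Fact A.1 gives $\mathbb E[\xi_j\mid\text{past}]\le C\delta_j/\sqrt N$. For the two terms in (A.3), this uses $\|\Sigma D^{-1}\|\le2$ and $\|V+E_2D^{-1}\|\le1+C_0$. For the retained records, it uses the maximal form of the fact.

Restrict the sum to steps at which $\delta_j\le\delta_\star$ and the earlier noise bounds hold. Nothing changes on the good event. Each level has at most three noise steps, so the restricted sum has expectation at most $C(\delta_\star/\sqrt N)^{1/2}$. By Markov's inequality, with probability at least $0.95-e^{-N}\ge0.9$,
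$$\operatorname{ex}_A(P)\le Cr\delta_\star^2+\frac{Cr\tau\delta_\star}{\sqrt N}\le C\sqrt\eta\,\varepsilon\tau^2.$$
The last inequality uses $N\ge r/\varepsilon$. Finally,
$$\|A-P\tilde A\|_F^2=\tau^2+\operatorname{ex}_A(P)+\|P(A-\tilde A)\|_F^2\le(1+C\sqrt\eta\,\varepsilon)\tau^2.$$
Since $P\tilde A=[\![\tilde A]\!]_r$, it remains to choose $\eta$ small enough. ∎

### C.3. Proof of Corollary 4.4

*Upper bound.* Alongside the compressor, keep a column basis and a row basis of the current prefix, chosen from its own columns and rows, for as long as its rank is at most $2r$. With their indices, they take $O(rN\omega)$ bits and determine the prefix exactly. This settles the case $\operatorname{rank}A\le2r$.

Otherwise, note that the product of the nonzero values $\sigma_i^2$ is a positive integer. Since the rank exceeds $2r$, we obtain $\tau\ge\sigma_{r+1}\ge1/\sigma_1$. As $\sigma_1\le4^\omega$, the sum in Theorem 4.3 is $O(r\omega)$.

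*Lower bound.* Matrices supported on $r$ columns, or on $r$ rows, must be recovered exactly. Counting them gives $B=\Omega(rN\omega)$. It remains to prove $B=\Omega(rN/\varepsilon)$ for small $\varepsilon$. This bound is due to [CW09]. We include an argument that charges only the storage between columns.

Choose a multiple $q\ge2r$ of $r$ with $\eta r/(2\varepsilon)\le q\le\eta r/\varepsilon$, where $\eta$ is a small constant. Choose a perfect square $p$ between $\max\{m,n\}/8$ and $\max\{m,n\}/2$. Let $S$ be a $p\times q$ matrix of independent random signs. Partition $\{1,\dots,q\}$ into blocks of size $r$. For a block $J$, let $I_J$ contain the corresponding columns of the identity. Up to zero padding, take
$$A=\begin{bmatrix}\sqrt p\,I&\sqrt p\,I_J\\ S&0\end{bmatrix}\ \text{ if }m\ge n,\qquad A=\begin{bmatrix}S^*&\sqrt p\,I_J\end{bmatrix}\ \text{ if }m<n.$$
Only the last $r$ nonzero columns depend on $J$, and they do not depend on $S$.

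With probability at least $0.99$, the singular values of $S$ lie within $C\sqrt q$ of $\sqrt p$ [Ver18, Thm. 4.6.1]. Then $\|S-S_0\|\le C\sqrt q$ for some $S_0$ with $S_0^*S_0=pI$. Let $A_0$ be $A$ with $S_0$ in place of $S$.

In the first case, $A_0$ is an orthogonal direct sum of $r$ copies of $\sqrt p\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ and $q-r$ copies of $\sqrt p\left[\begin{smallmatrix}1\\1\end{smallmatrix}\right]$. In the second case, its rows are orthogonal, with squared norm $2p$ on $J$ and $p$ on the other $q-r$ indices. In both cases, $\|A_0\|\le2\sqrt p$ and $\sigma_r(A_0)-\sigma_{r+1}(A_0)\ge c\sqrt p$. At the position of the submatrix $S_J$, the truncation $[\![A_0]\!]_r$ equals $\alpha(S_0)_J$ for a constant $\alpha\in[1/2,1]$.

Since $q/p\le C\eta$, Wedin's theorem [Wed72] gives $\|[\![A]\!]_r-[\![A_0]\!]_r\|_F^2\le Crq$. Let $L$ be a successful output, and let $P$ be a rank-$r$ projector whose range contains that of $L$. Apply (C.1) to $A$, with $\mu$ in the middle of the gap, to get
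$$\|L-[\![A]\!]_r\|_F^2\le C\big(\|L-PA\|_F^2+\operatorname{ex}_A(P)\big)\le C\varepsilon\tau^2\le C\eta pr.$$
The relevant block of $L$ is thus within squared distance $C\eta pr$ of $\alpha S_J$. For small $\eta$, its signs agree with $S_J$ in at least $99\%$ of the positions.

From the state held before the last $r$ nonzero columns, we can run the continuation for each block $J$. This recovers the entries of $S$ with average success probability above $0.85$. The random table is independent of $S$, so Fano's inequality gives $B\ge cpq=\Omega(rN/\varepsilon)$. ∎
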